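# How Large Must a Game Be for a Communication Failure to Matter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a potential game may lose sight of another agent whose action changes its payoff by at most $\epsilon$. Brown, Borowski, and Marden showed that this can destroy nearly all welfare in games with $O(\epsilon^{-2})$ action profiles. They also showed that, with bounded evaluators, log-linear learning loses only $O(\epsilon k)$ in games with $k$ profiles. We close this gap. For $n\ge3$ players, every bounded acceptable evaluator, and $k$ above an absolute constant, the worst-case loss at stochastically stable states is
$$\Theta\big(\min\{1,\ \epsilon k^{1-2^{1-n}}\}\big),$$
with constants independent of $n$. For three players the exponent is $3/4$, so neither the earlier examples nor the earlier guarantee is tight. Identical-interest games obey the same law with $n-1$ in place of $n$. We also obtain the sharp dependence on $k$, for each $n\ge3$, in the stochastic stability bound of Candogan, Ozdaglar, and Parrilo for near-potential games.

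## I. Introduction

A designer of a multiagent system often arranges for the agents to play a potential game whose potential is the system objective [2]. Log-linear learning then selects optimal states as its noise vanishes [3]. This requires agents to observe the actions on which their payoffs depend. When a link fails, the affected agent must substitute a proxy for a payoff that it can no longer compute.

Brown, Borowski, and Marden [1] studied a mild failure of this kind. Player 1 cannot observe Player 2, whose influence on her payoff is at most $\epsilon$. They built three-player games with $\Theta(\epsilon^{-2})$ action profiles in which every acceptable rule for computing proxies loses almost all welfare. They asked whether such games must be large, and used the theory of near-potential games [4] to bound the loss by $8\epsilon(k-1)$ in games with $k$ profiles [1, Theorem 13]. Their examples lose only about $\epsilon\sqrt k$.

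Later work has treated utility repair and denied observation for submodular objectives [5], [6], the choice of noise level [7], and agents that depart from the prescribed learning rule [8]. To our knowledge, the gap between $\epsilon\sqrt k$ and $\epsilon k$ has remained open.

To see where the square root comes from, consider the following identical-interest game, patterned on [1, Theorem 10]. Player 1 picks the row and Player 3 the column. Each entry gives the welfare shortfall, in units of $\epsilon$, under the two actions of Player 2. A dash denotes a large shortfall.

| | column 1 | column 2 | column 3 |
|---|---|---|---|
| row 0 | 0, 1 | – | – |
| row 1 | 1, 0 | 1, 2 | – |
| row 2 | – | 2, 1 | 2, 3 |
| row 3 | – | – | 3, 2 |

Without observing Player 2, Player 1 cannot tell the two entries of a column apart. While Player 2 holds the first action, best replies can therefore walk down the staircase. An $m\times m$ table of this form loses about $m\epsilon$, but leaves almost all of its entries unused. This raises three questions:

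1. Can a game of the same size lose much more?
2. How does the answer depend on the number of players?
3. How much protection do identical interests give?

Our main result is that *the worst-case loss grows as $\epsilon k^{\alpha_n}$, where*
$$\alpha_n=1-2^{1-n},$$
until it reaches a constant. This holds for $n\ge3$ players, large $k$, and every bounded acceptable evaluator.

Section III proves the improved guarantee (Theorem 3) and extends it to near-potential games (Proposition 4). Section IV gives matching examples (Theorem 5), each of which defeats all acceptable evaluators at once. Thus the exponent in [1, Theorem 13] can be lowered for every fixed $n$, while the linear bound is optimal once there are about $\log_2\log_2k$ players. Section V shows that identical interests change the exponent to $\alpha_{n-1}$ (Theorem 7). Proofs are in the Appendix.

## II. Model

### A. Games and learning

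We use the model of [1]. A game $G$ has $n$ players, finite nonempty action sets $\mathcal A_i$ (singletons are allowed), and utilities $U_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. The welfare $W:\mathcal A\to[0,1]$ has maximum $1$. The game is a *potential game* if each $W-U_i$ is independent of $a_i$. It is an *identical-interest game* if each $U_i=W$.

At each time, one uniformly random player revises. In the asynchronous best-reply process, this player picks a uniformly random best reply. We write $\mathrm{ABR}(G)$ for the union of the recurrent classes. A *best-reply path* is a sequence of unilateral moves to best replies, with ties allowed.

Under log-linear learning, the revising player picks $a_i$ with probability proportional to $e^{\beta U_i(a_i,a_{-i})}$. A profile is *stochastically stable* if its stationary probability has a positive limit as $\beta\to\infty$. We write $\mathrm{SS}(G)$ for the set of these profiles. We use two standard facts [3], [9], [13]:

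- $\mathrm{SS}(G)\subseteq\mathrm{ABR}(G)$ in every game.
- $\mathrm{SS}(G)=\arg\max W$ in a potential game.

### B. Communication failures

Player 2 is hidden from Player 1. Player 1 replaces her utility by
$$\tilde U_1(a)=f\big((U_1(a_2',a_{-2}))_{a_2'\in\mathcal A_2}\big).$$
The resulting *reduced game* is $G_f$.

**Definition 1** ([1]). An evaluator $f$ is *acceptable* if it depends only on the sorted list of its arguments, and strictly increases when every entry of that list strictly increases. It is *bounded* if its value lies between the smallest and largest entries.

The minimum, maximum, and mean are bounded and acceptable.

**Definition 2** ([1]). Player 2 is *$\epsilon$-inconsequential* to Player 1 if changing $a_2$ alone never changes $U_1$ by more than $\epsilon$.

Let $\mathcal G^{\rm PG}_{\epsilon,n,k}$ be the class of $n$-player potential games with this property and with $|\mathcal A|\le k$. Let $\mathcal G^{\rm II}_{\epsilon,n,k}$ be its subclass of identical-interest games.

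### C. Measures of quality

For $\mathcal E\in\{\mathrm{SS},\mathrm{ABR}\}$, the optimistic and pessimistic measures of [1] are
$$Q^-_{\mathcal E}(G,f)=\frac{\max_{a\in\mathcal E(G_f)}W(a)}{\min_{a\in\mathcal E(G)}W(a)},\qquad Q^+_{\mathcal E}(G,f)=\frac{\min_{a\in\mathcal E(G_f)}W(a)}{\max_{a\in\mathcal E(G)}W(a)}.$$
A ratio with zero denominator is read as $+\infty$. For a class of games we take the infimum. In a potential game, the two standard facts give
$$Q^+_{\rm SS}\le Q^-_{\rm SS}\le Q^-_{\rm ABR}.\tag{1}$$

## III. Few players limit the harm

**Theorem 3.** *For all $n\ge2$, $k\ge1$, $\epsilon\ge0$, and every bounded acceptable evaluator $f$,*
$$Q^+_{\rm SS}\big(\mathcal G^{\rm PG}_{\epsilon,n,k},f\big)\ \ge\ 1-8\epsilon k^{\alpha_n}.$$

The proof is geometric. A *line in direction $i$* is a set of profiles obtained by fixing $a_{-i}$. A *trail* consists of distinct profiles $a^0,\dots,a^L$ and distinct lines $\ell_1,\dots,\ell_L$ with $a^{t-1},a^t\in\ell_t$. Let $\Lambda(\mathcal A)$ be the largest number of profiles in a trail.

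We apply the familiar path-reversal argument [9], [10] to a chain whose states include the lines themselves. This shows that errors accumulate only along trails. We then prove that $\Lambda(\mathcal A)\le8|\mathcal A|^{\alpha_n}$, whatever the sizes of the individual action sets. The same argument allows every player's payoffs to be inaccurate.

**Proposition 4.** *Suppose that in an $n$-player game $\hat G$ with $k$ profiles, every unilateral deviation changes the deviator's payoff and a function $W:\mathcal A\to\mathbb R$ by amounts that differ by at most $\delta$. Then every $a\in\mathrm{SS}(\hat G)$ satisfies*
$$W(a)\ \ge\ \max W-\delta\min\{k-1,\ 8k^{\alpha_n}\}.$$

The corresponding loss bound in [4] is $4\delta(k-1)$.

## IV. Can the guarantee be improved further?

Only the constant can be improved. Below, $c>0$ and $k_0$ are absolute constants, which we have not tried to optimize.

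**Theorem 5.** *For all $n\ge3$, $k\ge k_0$, and $\epsilon>0$, there is a game $G\in\mathcal G^{\rm PG}_{\epsilon,n,k}$ such that every acceptable evaluator $f$ satisfies*
$$Q^-_{\rm SS}(G,f)\ \le\ Q^-_{\rm ABR}(G,f)\ \le\ \max\Big\{1-c\,\epsilon k^{\alpha_n},\ \tfrac12k^{-2^{1-n}}\Big\}.$$

In the nominal game, the best-reply process reaches optimal welfare from every initial state. In the reduced game it reaches a single inefficient strict equilibrium from every initial state.

Players 1 and 3 repeatedly descend a staircase of length $m$, and the other players count the descents. Each increment of the count opens a lower copy of the staircase. An increment must use a fresh line, since otherwise the counting player would prefer to return to an earlier and better state. The first counter has about $m^2$ lines available, the next about $m^4$, and so on. The action sets therefore have sizes of order
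$$m,\ m,\ m^2,\ m^4,\ \dots,\ m^{2^{n-2}}.$$
This gives $k\approx m^{2^{n-1}}$ and a loss of order $\epsilon k/m$. The main difficulty is to let Player 2 serve as a counter while remaining inconsequential to Player 1.

The staircase, and the exchange of payoffs that fools every evaluator, come from [1]. The counter is a mixed-radix Gray code [15] with additional constraints. Long paths have also been used to study convergence times in potential games [11], [12].

Combining (1) with Theorems 3 and 5 gives the following.

**Corollary 6.** *Let $n\ge3$, $k\ge k_0$, and $\epsilon>0$, and let $f$ be bounded and acceptable. For each $Q\in\{Q^+_{\rm SS},Q^-_{\rm SS},Q^-_{\rm ABR}\}$,*
$$\min\{\tfrac12,\ c\,\epsilon k^{\alpha_n}\}\ \le\ 1-Q\big(\mathcal G^{\rm PG}_{\epsilon,n,k},f\big)\ \le\ \min\{1,\ 8\epsilon k^{\alpha_n}\}.$$

If $n\ge1+\log_2\log_2k$, then $k^{\alpha_n}\ge k/2$. So the linear dependence in [1, Theorem 13] is necessary when the number of players is unrestricted.

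For bounded $f$, the reduced game satisfies the hypothesis of Proposition 4 with $\delta=2\epsilon$. Taking $\epsilon$ small in Theorem 5 and rescaling the reduced payoffs shows that Proposition 4 is sharp up to an absolute constant for $n\ge3$ and $k\ge k_0$. In the worst case, one failed link is as harmful as errors of the same size in all players' payoffs, up to a constant factor.

## V. Identical interests are worth exactly one player

In an identical-interest game, a player who is inconsequential to Player 1 is inconsequential to everyone. Such a player can still mislead Player 1, but is of no use as a counter.

**Theorem 7.** *Let $n\ge3$ and $\epsilon>0$.*

*(i) For all $k\ge1$ and every bounded acceptable evaluator $f$,*
$$Q^+_{\rm SS}\big(\mathcal G^{\rm II}_{\epsilon,n,k},f\big)\ \ge\ 1-8\epsilon k^{\alpha_{n-1}}.$$

*(ii) For all $k\ge k_0$, there is a game $G\in\mathcal G^{\rm II}_{\epsilon,n,k}$ with $|\mathcal A_2|=2$ such that every acceptable evaluator $f$ satisfies*
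$$Q^-_{\rm SS}(G,f)\ \le\ \max\Big\{1-c\,\epsilon k^{\alpha_{n-1}},\ \tfrac12k^{-2^{1-n}}\Big\}.$$

For fixed $n$, the term $\frac12k^{-2^{1-n}}$ vanishes as $k$ grows. Theorems 3, 5, and 7 therefore answer the question in the title.

**Corollary 8.** *Fix $n\ge3$, $\eta\in(0,1)$, and a bounded acceptable evaluator. As $\epsilon\to0$, the least $k$ at which $Q^-_{\rm SS}\le\eta$ is $\Theta(\epsilon^{-1/\alpha_n})$ for $\mathcal G^{\rm PG}_{\epsilon,n,k}$ and $\Theta(\epsilon^{-1/\alpha_{n-1}})$ for $\mathcal G^{\rm II}_{\epsilon,n,k}$.*

| Players | Potential games | Identical-interest games |
|---|---|---|
| 3 | $\epsilon^{-4/3}$ | $\epsilon^{-2}$ |
| 4 | $\epsilon^{-8/7}$ | $\epsilon^{-4/3}$ |
| 5 | $\epsilon^{-16/15}$ | $\epsilon^{-8/7}$ |

In particular, the three-player identical-interest example of [1] has the smallest possible order of size.

## VI. Conclusions

For bounded acceptable evaluators, we have determined up to absolute constants the worst-case harm of one inconsequential failure, as a function of the numbers of players and profiles. Two finer questions remain. One is the worst case for prescribed sizes of the individual action sets. The other concerns the residual welfare. Our three-player potential games with $O(\epsilon^{-4/3})$ profiles have quality $O(\epsilon^{1/3})$, whereas the larger games of [1] have quality at most $\epsilon$. We have not determined the least size needed for that stronger conclusion.

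## References

[1] P. N. Brown, H. P. Borowski, and J. R. Marden, "Are multiagent systems resilient to communication failures?" arXiv:1710.08500, 2017.

[2] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[3] L. E. Blume, "The statistical mechanics of strategic interaction," *Games Econ. Behav.*, vol. 5, 1993.

[4] O. Candogan, A. Ozdaglar, and P. A. Parrilo, "Dynamics in near-potential games," *Games Econ. Behav.*, vol. 82, 2013.

[5] P. N. Brown, J. H. Seaton, and J. R. Marden, "Robust networked multiagent optimization: Designing agents to repair their own utility functions," *Dynamic Games and Applications*, 2023.

[6] D. Grimsman, J. H. Seaton, J. R. Marden, and P. N. Brown, "The cost of denied observation in multiagent submodular optimization," *IEEE CDC*, 2020.

[7] C. Hill, B. Collins, and P. N. Brown, "Randomization to balance performance under nominal and compromised communication," arXiv:2610.31957, 2026.

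[8] V. Shah and J. R. Marden, "On the fragility of efficiency: Uncoupled learning with a deviant," arXiv:2610.06548, 2026.

[9] C. Alós-Ferrer and N. Netzer, "The logit-response dynamics," *Games Econ. Behav.*, vol. 68, 2010.

[10] J. R. Marden and J. S. Shamma, "Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation," *Games Econ. Behav.*, vol. 75, 2012.

[11] S. Durand and B. Gaujal, "Complexity and optimality of the best response algorithm in random potential games," *SAGT*, 2016.

[12] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, "(Doubly) exponential lower bounds for follow the regularized leader in potential games," arXiv:2601.23248, 2026.

[13] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, 1993.

[14] V. Anantharam and P. Tsoucas, "A proof of the Markov chain tree theorem," *Statist. Probab. Lett.*, vol. 8, 1989.

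[15] D. E. Knuth, *The Art of Computer Programming*, vol. 4A, §7.2.1.1, 2011.

## APPENDIX: Proofs

### Two lemmas on trails

A *line chain* on $\mathcal A$ picks a uniformly random direction. It then resamples the profile from a positive distribution $q_\ell$ on the line $\ell$ through the current profile in that direction. Lines in different directions are regarded as distinct. Log-linear learning is a line chain.

**Lemma 9.** *Suppose a line chain satisfies*
$$q_\ell(a)\le e^{\beta(W(a)-W(a')+\delta_i)}\,q_\ell(a')\tag{2}$$
*for every line $\ell$ in direction $i$ and all $a,a'\in\ell$. Give a step in direction $i$ weight $\delta_i\ge0$, and let $\Delta$ be the largest total weight of a trail. Then the stationary distribution satisfies*
$$\pi(a)\le e^{\beta(W(a)-\max W+\Delta)}.$$

*Proof.* Consider the bipartite graph joining each profile to its $n$ lines. Define a chain on it that moves from a profile to each of its lines with probability $1/n$, and from $\ell$ to $a\in\ell$ with probability $q_\ell(a)$. This chain is irreducible, and its stationary distribution restricted to profiles is proportional to $\pi$.

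The Markov chain tree theorem [14] states that the stationary probability of a state $a$ is proportional to $\sum_Tw_a(T)$. Here $T$ ranges over spanning trees, and $w_a(T)$ is the product of the transition probabilities on the edges of $T$ directed toward $a$.

Let $a^*$ maximize $W$. The path in $T$ from $a^*$ to $a$ is a trail $a^0,\ell_1,a^1,\dots,\ell_L,a^L$. Moving the root from $a^*$ to $a$ reverses only this path, so
$$\frac{w_a(T)}{w_{a^*}(T)}=\prod_{t=1}^L\frac{q_{\ell_t}(a^t)}{q_{\ell_t}(a^{t-1})}\le e^{\beta(W(a)-W(a^*)+\Delta)}.$$
Multiply by $w_{a^*}(T)$, sum over $T$, and use $\pi(a^*)\le1$. ∎

**Lemma 10.** *If $\mathcal A$ is a product of $n$ sets and $|\mathcal A|=k$, then $\Lambda(\mathcal A)\le8k^{\alpha_n}$.*

*Proof.* Put $\mu=k^{2^{1-n}}$. We must show $\Lambda(\mathcal A)\le8k/\mu$, so we may assume $\mu>8$.

Order the factors so that their sizes are $r_1\le\dots\le r_n$. Let $k_j=r_1\cdots r_j$, and let $p_j$ be the value of $\Lambda$ for the first $j$ factors, with $k_0=p_0=1$. There are $k/r_i$ lines in direction $i$. Cutting a trail at its steps in directions above $j$ gives
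$$p_n\le p_j\Big(1+k\sum_{i>j}\frac1{r_i}\Big).\tag{3}$$
The same argument on the first $j+1$ factors gives $p_{j+1}\le p_j(1+k_j)$.

For $j\ge1$, define
$$\tau_j=\mu^{2^{j-1}},\qquad \bar p_j=\frac{2(\tau_j-1)}{\mu-1}.$$
Then $\tau_n=k$, $\bar p_1=2$, and $\bar p_{j+1}=\bar p_j(1+\tau_j)$. Also $\tau_j/\mu\le\bar p_j\le\frac{16}{7}\tau_j/\mu$.

Call $j\ge1$ *small* if $k_j<\tau_j$ and $p_j\le\bar p_j$. The index $n$ is not small. Since $k_i\ge p_i$, every index $i$ that is not small satisfies $k_i\ge\tau_i/\mu$.

*Case 1: no index is small.* Since $p_1\le2$, we have $r_1\ge\mu$. For $i\ge4$,
$$r_i^{\,i}\ge k_i\ge\mu^{2^{i-1}-1}\ge\mu^{i(i-3)}.$$
Hence $\sum_i1/r_i\le3/\mu+\sum_{i\ge4}\mu^{3-i}<5/\mu$. Taking $j=0$ in (3) gives $p_n\le6k/\mu$.

*Case 2: some index is small.* Let $j<n$ be the largest one, and write $\tau=\tau_j\ge\mu$. We have $p_{j+1}\le\bar p_j(1+\tau)=\bar p_{j+1}$. As $j+1$ is not small, $k_{j+1}\ge\tau^2$, and so $r_{j+1}\ge\tau$. For $2\le h\le n-j$,
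$$r_{j+h}^{\,h}\ge\frac{k_{j+h}}{k_j}\ge\frac{\tau^{2^h}}{\mu\tau}\ge\tau^{2^h-2}\ge\tau^{h(h-1)}.$$
Thus $\sum_{i>j}1/r_i\le1/\tau+1/(\tau-1)\le15/(7\tau)$. Since $k\ge\tau$, inequality (3) yields
$$p_n\le\frac{16\tau}{7\mu}\cdot\frac{22k}{7\tau}<\frac{8k}{\mu}.\qquad∎$$

### Proof of Theorem 3 and Proposition 4

Boundedness and inconsequentiality give $|\tilde U_1-U_1|\le\epsilon$. So log-linear learning in $G_f$ satisfies (2) with $\delta_1=2\epsilon$ and all other $\delta_i=0$. Distinct parallel lines are disjoint, so a trail has at most $\Lambda(\mathcal A)/2$ steps in direction 1. Hence $\Delta\le\epsilon\Lambda(\mathcal A)$.

By Lemma 9, any profile with $W(a)<1-\epsilon\Lambda(\mathcal A)$ has vanishing probability as $\beta\to\infty$. Lemma 10 now gives Theorem 3.

For Proposition 4, take every $\delta_i=\delta$. Then $\Delta=\delta(\Lambda(\mathcal A)-1)$, and the same argument applies. ∎

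### Proof of Theorem 7(i)

Write $y=a_{-2}$ and $w(y)=\max_{a_2}W(a_2,y)$. Every payoff in $G_f$ at $(a_2,y)$, including the proxy payoff, lies in $[w(y)-\epsilon,\,w(y)]$.

Let $\pi$ be stationary for log-linear learning, and let $\bar\pi$ be its marginal on $\mathcal A_{-2}$. For a line $\ell$ of $\mathcal A_{-2}$ and $y\in\ell$, define
$$\bar q_\ell(y)=\sum_{a_2}\frac{\pi(\{a_2\}\times\ell)}{\bar\pi(\ell)}\;q_{\{a_2\}\times\ell}(a_2,y).$$
Each distribution in this mixture satisfies (2) with $w$ in place of $W$ and $\delta_i=\epsilon$. The weights do not depend on $y$, so $\bar q_\ell$ does too.

Let $\ell_i(a)$ be the line through $a$ in direction $i$. Stationarity reads $n\pi(a)=\sum_i\pi(\ell_i(a))\,q_{\ell_i(a)}(a)$. When we sum over $a_2$, the term $i=2$ contributes $\bar\pi(y)$. This leaves
$$(n-1)\bar\pi(y)=\sum_{i\ne2}\bar\pi(\ell_i(y))\,\bar q_{\ell_i(y)}(y).$$
Thus $\bar\pi$ is stationary for the line chain $\bar q$ on $\mathcal A_{-2}$.

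By Lemma 9, every stochastically stable profile has $w(y)\ge1-\epsilon(\Lambda(\mathcal A_{-2})-1)$. Its welfare is therefore at least $1-\epsilon\Lambda(\mathcal A_{-2})$. Apply Lemma 10 with $n-1$ factors. ∎

### A labeled Gray code

**Lemma 11.** *Let $m\ge2$, $d\ge1$, and $M_j=m^{2^j}$. Let $S_j=3M_j$ for $j<d$, let $2\le S_d\le3M_d$, and suppose $S_1\ge3m$. Put $\mathcal S=\prod_{j=1}^d\{0,\dots,S_j-1\}$ and $N=|\mathcal S|$.*

*There is an ordering $s^0,\dots,s^{N-1}$ of $\mathcal S$ in which step $t$, from $s^{t-1}$ to $s^t$, lies on a line $\ell_t$. Its steps have labels $x_t\in X$ and $z_t\in Z$, with $|X|=8m$ and $|Z|=12m$, that satisfy the following. Here a* cluster *is a maximal set of steps with the same line and the same $z$-label.*

*(a) If $z_t=z_{t'}$, then $\ell_t$ and $\ell_{t'}$ are equal or disjoint.*

*(b) Distinct steps $t,t'$ in a cluster satisfy $x_t\ne x_{t'}$ and $|t-t'|\le N/m$.*

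*(c) If $z_t=z_{t'}$ and some line in direction 1 contains an endpoint of each step, then $t$ and $t'$ are in the same cluster.*

*(d) If $t$ and $t+1$ are in different clusters, these clusters share no $x$-label.*

*Proof.* Let $N_j=S_1\cdots S_j$ with $N_0=1$. Put
$$R_j=M_1\cdots M_{j-1}=M_j/m^2,\qquad \kappa_j=\lfloor3M_j/S_j\rfloor\ge M_j/S_j.$$

*Labels.* For $1\le t<N$, call the largest $j$ with $N_{j-1}\mid t$ the *direction* of $t$. Let $\tau=(t/N_{j-1})\bmod S_j$, which is nonzero. Write
$$\kappa_j\tau=\gamma R_j+\rho,\qquad 0\le\gamma<3m^2,\quad0\le\rho<R_j.$$
Expand $\rho$ in mixed radix as $(\rho_1,\dots,\rho_{j-1})$, with $0\le\rho_i<M_i$. For $1\le i<j$, define
$$P_i(t)=\begin{cases}3\rho_i+(\tau\bmod2),&i=j-1,\\ 3\rho_i+2,&i<j-1.\end{cases}$$
These values lie in $\{0,\dots,S_i-1\}$. The *type* of $t$ is $*$ if $j=1$, and $P_1(t)\bmod3$ otherwise. Set
$$x_t=(\text{type},\ \gamma\bmod2m),\qquad z_t=(\text{type},\ \lfloor\gamma/m\rfloor).$$
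There are four types, which gives the stated sizes of $X$ and $Z$.

*Ordering.* An *$i$-round* is a time interval $[qN_i,(q+1)N_i)$. It consists of $S_i$ consecutive $(i-1)$-rounds. On each $i$-round, let coordinate $i$ be constant on these subrounds and take each of its $S_i$ values once. Require its first value to be $P_i(qN_i)$ if $q>0$. Require its last value to be $P_i((q+1)N_i)$ if $(q+1)N_i<N$.

The two requirements are compatible because the prescribed values differ modulo 3. Indeed, $S_{i+1}\ge2$, so at least one of the two boundary steps has direction $i+1$. If both do, their values of $\tau$ are consecutive. If only one does, the other prescribes residue 2.

At a step $t$ of direction $j$, each coordinate $i<j$ stays at $P_i(t)$, coordinate $j$ changes, and the higher coordinates do not change. So the step lies on a line in direction $j$.

Two times in different $j$-rounds give points that differ in some coordinate $i>j$: take the least $i$ for which they share an $i$-round. With $j=0$, this shows that every point of $\mathcal S$ is visited exactly once.

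*Property (a).* Parallel lines are equal or disjoint. If the directions are $j<j'$, equality of types forces $j\ge2$. Coordinate $j-1$ is then constant on both lines. Its residue is 0 or 1 on the first line and 2 on the second.

*Property (b).* Steps on one line have the same direction $j$, the same $j$-round, and the same $\rho$. Hence
$$t-t'=N_{j-1}(\tau-\tau')=N_{j-1}R_j(\gamma-\gamma')/\kappa_j.$$
Distinct steps of a cluster thus have $0<|\gamma-\gamma'|<m$, so their $x$-labels differ. Moreover $|t-t'|\le N_{j-1}M_j/(m\kappa_j)\le N_j/m\le N/m$.

*Property (c).* A line in direction 1 is traversed in a single 1-round. The steps inside that round lie on the line and have type $*$. The at most two boundary steps have types different from $*$ and from each other.

*Property (d).* At least one of $t,t+1$ has direction 1. If only one does, the types differ. If both do, they share a line, and $\gamma$ increases by $\kappa_1\le m$. The two clusters then have consecutive values of $\lfloor\gamma/m\rfloor$, so they use disjoint residues modulo $2m$. ∎

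### The repeated staircase

Take the ordering and labels of Lemma 11. We also allow $d=0$, in which case $N=1$ and there are no steps or labels. Put $D=mN$. Define the *rows* and *columns*, as disjoint unions, by
$$\mathcal A_1=\{0,\dots,m+1\}\cup X,\qquad \mathcal A_3=\{1,\dots,m+1\}\cup\{\mathrm{in}_x,\mathrm{out}_x:x\in X\}\cup Z.$$
Then $|\mathcal A_1|\le10m$ and $|\mathcal A_3|\le30m$. A *cell* is a triple $(x,z,s)\in\mathcal A_1\times\mathcal A_3\times\mathcal S$.

For $z\in Z$, let $K(z,s)$ be the cluster with label $z$ that has a step with an endpoint on the direction-1 line through $s$. By (c), there is at most one. If there is none, let $K(z,s)$ be empty.

At $s=s^t$, the following table assigns *offsets* $u(x,z,s)$ to certain rows of each column. It also declares certain columns *open* and gives them *heights* $v(z,s)$. Conditions that mention the nonexistent steps $0$ and $N$ are false.

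| Column $z$ | Listed rows and offsets | Open when | Height if open |
|---|---|---|---|
| $i\in\{1,\dots,m\}$ | $u(i-1)=0,\ u(i)=-1$ | always | $-mt-i+1$ |
| $m+1$ | $u(m)=u(m+1)=0$ | $t=N-1$ | $-D$ |
| $\mathrm{in}_x$ | $u(x)=u(0)=0$ | $x=x_t$ | $-mt$ |
| $\mathrm{out}_x$ | $u(m)=u(x)=0$ | $x=x_{t+1}$ | $-m(t+1)$ |
| $z\in Z$, with $K=K(z,s)$ | $u(x_r)=-m(r-\min K)$ for $r\in K$ | $z\in\{z_t,z_{t+1}\}$ | $-m\min K$ |

The offsets in the last line are well defined by (b). **The listed rows and their offsets do not depend on the coordinate $s_1$.**

A cell is *open* if its column is open, and *closed* otherwise. It is *marked* if it is open and its row is listed. Call a function $V$ on cells *admissible* if:

- **(V0)** $V=u+v$ on marked cells.
- **(V1)** $V\le-m(t+1)-3$ on unmarked cells with $s=s^t$.
- **(V2)** Every closed cell has value at most $-D-3$, and at most the value of every open cell.

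Marked cells have values in $[-D,0]$. Let $B$ be the set of open cells $(i,i,s)$ with $1\le i\le m+1$. Let $\Gamma$ be the auxiliary game with one player for each of $x,z,s_1,\dots,s_d$, in which the row player has payoff $V+\mathbf 1_B$ and all others have payoff $V$. Put
$$o=(0,1,s^0),\qquad\omega=(m+1,m+1,s^{N-1}),$$
so that $V(o)=0$ and $V(\omega)=-D$.

**Lemma 12.** *Let $V$ be admissible.*

*(i) In $\Gamma$, every cell has a best-reply path to $\omega$ on which the row changes only at open cells.*

*(ii) If all players have payoff $V$, every cell has a best-reply path to $o$.*

*(iii) At $\omega$, the row player's best reply in $\Gamma$ is unique and equals $m+1$. A deviation by any other player lowers $V$ by at least 3.*

*Proof.* Define a *route* from $o$ to $\omega$. While $s=s^t$, it visits the row–column pairs
$$(x_t,z_t),\ (x_t,\mathrm{in}_{x_t}),\ (0,\mathrm{in}_{x_t}),\ (0,1),\ (1,1),\ (1,2),\ \dots,\ (m,m),\ (m,\mathrm{out}_{x_{t+1}}),\ (x_{t+1},\mathrm{out}_{x_{t+1}}),\ (x_{t+1},z_{t+1}).$$
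It then changes $s$ to $s^{t+1}$. For $t=0$ it starts at $(0,1)$. For $t=N-1$ it ends with $(m,m),(m,m+1),(m+1,m+1)$.

The route cells at $s^t$ are marked and have values in $[-m(t+1),-mt]$. By (V1), they are better than all unmarked cells at $s^t$. We check that each route move is a best reply in $\Gamma$, and that its reverse is a best reply for $V$.

*Column moves.* Each row $i\in\{0,\dots,m\}$ has at most two marked cells at $s^t$. They lie on the route and have value $-mt-i$.

By (b) and (d), $x_t\ne x_{t+1}$. If $z_t\ne z_{t+1}$, then by (d) row $x_t$ is not listed in column $z_{t+1}$, and row $x_{t+1}$ is not listed in column $z_t$. So the only marked cells in row $x_t$ are its two route cells, both of value $-mt$. The same holds for row $x_{t+1}$, with value $-m(t+1)$.

*Row moves.* These occur in open columns outside $Z$, each of which has exactly two marked cells. In a column $i\le m$, the move lowers $V$ by 1 and leaves $V+\mathbf 1_B$ unchanged. In the columns $\mathrm{in}_x$ and $\mathrm{out}_x$, it changes neither function. In column $m+1$, it preserves $V$ and raises $V+\mathbf 1_B$ by 1.

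*Counter moves.* Fix a step $t$ and a point $s\in\ell_t$. If column $z_t$ is open at $s$, then $s$ is an endpoint of a step with label $z_t$. By (a), that step is in the cluster of $t$. This cluster is therefore $K(z_t,s)$, and $V(x_t,z_t,s)=-mt$. If the column is closed, the value is lower by (V2). Hence both $s^{t-1}$ and $s^t$ maximize $V(x_t,z_t,\cdot)$ on $\ell_t$.

It remains to reach the route from an arbitrary cell, in either game. By (V2), the column player has an open best reply. By (V1), the row player's best reply in that column is marked. If the column is not in $Z$, this cell is on the route. Otherwise it has the form $(x_r,z_r,s)$ with $s\in\ell_r$, and at most one counter move leads to the route cell $(x_r,z_r,s^r)$. This proves (i) and (ii).

For (iii), the row player was treated above. A deviation from $\omega$ by another player reaches either an unmarked cell at $s^{N-1}$ or a closed cell. Both have value at most $-D-3$. ∎

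### Choice of parameters

Let $\nu=n$ for Theorem 5 and $\nu=n-1$ for Theorem 7(ii). In both games, a profile will be a cell together with a bit $b\in\{0,1\}$. Thus $|\mathcal A|\le600m^2N$.

Suppose $\nu\ge3$. Set
$$\mu=k^{2^{1-\nu}},\qquad m=\lceil8\mu\rceil,\qquad N^*=\lfloor k/(600m^2)\rfloor.$$
Since $m\le9\mu\le9k^{1/4}$, we have $N^*\ge3m$ once $k$ exceeds an absolute constant. Choose $S_j=\min\{3M_j,\lfloor N^*/N_{j-1}\rfloor\}$ successively, and stop at the first $d$ with $N_d>N^*/2$.

Every $S_j$ is at least 2, and $S_1\ge3m$. The process stops whenever the second term attains the minimum, so $S_j=3M_j$ for $j<d$. Also $d\le\nu-2$, because
$$\prod_{j=1}^{\nu-2}3M_j\ge m^{2^{\nu-1}-2}\ge k/m^2\ge N^*.$$
So Lemma 11 applies, with $3m\le N\le N^*$. It follows that $|\mathcal A|\le k$ and
$$D=mN\ge\frac{k}{2400m}\ge\frac{k^{\alpha_\nu}}{21600}.$$

If $\nu=2$, take $d=0$ and $m=\lfloor\sqrt{k/600}\rfloor$. In all cases, with $c=10^{-5}$ and a sufficiently large absolute constant $k_0$,
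$$|\mathcal A|\le k,\qquad d\le\nu-2,\qquad D-1\ge c\,k^{\alpha_\nu}.\tag{4}$$

### Proof of Theorem 5

*The game.* Player 1 chooses the row, Player 3 the column, and Player 2 the pair $(s_1,b)$. For $2\le j\le d$, Player $j+2$ chooses $s_j$. Any remaining players have one action.

Put $H=N+m+3$. Extend the table by setting $u=-H$ on unlisted rows and $v=-D-H$ on closed columns. Let $V=u+v$ everywhere.

By (b), all offsets lie in $[-H,0]$, and every open column at $s^t$ has height between $-D$ and $-mt+N$. An unmarked open cell therefore has value at most $-mt+N-H=-m(t+1)-3$. Closed cells have value at most $-D-H$, while open cells have value at least $-D-H$. So $V$ is admissible.

Let $\sigma=1$ if $x=z\in\{1,\dots,m+1\}$, and $\sigma=-1$ otherwise. With $\theta=\min\{\epsilon,\,1/(D+2H+3)\}$, define
$$U_1=\theta(u+b\sigma),\qquad W=1+\theta(V+b\sigma-2b),\qquad U_i=W\quad(i\ne1).$$
Then $W\in[0,1]$, and $W=1$ at $(o,0)$. The difference $W-U_1$ does not depend on the row, so this is a potential game. Since $u$ and $\sigma$ do not depend on $s_1$, Player 2 changes $U_1$ by at most $\theta\le\epsilon$. Hence $G\in\mathcal G^{\rm PG}_{\epsilon,n,k}$.

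*The reduced game.* Put $g=u+\max\{\sigma,0\}$. The list that Player 1 evaluates consists of $S_1$ copies of $\theta g$ and $S_1$ copies of $\theta(g-1)$. Every acceptable evaluator therefore ranks rows exactly as $g$ does, including ties. In open columns this is the row player's ranking in $\Gamma$.

Every best reply of Player 2 has $b=0$, because $\sigma-2<0$. When $b=0$, each path from Lemma 12(i) is a best-reply path of $G_f$. Thus every profile has a best-reply path to $(\omega,0)$. By Lemma 12(iii), this profile is a strict equilibrium. Therefore $\mathrm{ABR}(G_f)=\{(\omega,0)\}$.

*The nominal game.* Let Player 2 move first, and then apply Lemma 12(ii). Every profile has a best-reply path to $(o,0)$, so every recurrent class contains this profile. Nominal best replies never lower $W$. Hence $W=1$ throughout $\mathrm{ABR}(G)$.

*The loss.* We conclude that
$$Q^-_{\rm ABR}(G,f)=1-\theta D\le\max\Big\{1-\epsilon D,\ \frac{2H+3}{D}\Big\}.$$
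Since $N\ge3m$ and $m\ge8\mu$,
$$\frac{2H+3}{D}=\frac{2N+2m+9}{mN}\le\frac4m\le\frac1{2\mu}.$$
Together with (1) and (4), this proves the theorem. ∎

### Proof of Theorem 7(ii)

*The game.* Player 1 chooses the row, Player 3 the column, and Player 2 the bit $b$. Player $j+3$ chooses $s_j$, which is possible because $d\le n-3$. Any remaining players have one action.

Set $V=u+v$ on marked cells and $V=-D-3$ elsewhere. This function is admissible. Let $\sigma=1$ on $B$ and $\sigma=-1$ elsewhere. Give every player the payoff
$$W=1+\theta(V+b\sigma),\qquad\theta=\min\{\epsilon,\,1/(D+4)\}.$$
Since $V\le-1$ on $B$, we have $W\in[0,1]$, with $W=1$ at $(o,0)$. Player 2 changes $W$ by at most $\epsilon$, so $G\in\mathcal G^{\rm II}_{\epsilon,n,k}$.

*The reduced game.* With $g=V+\mathbf 1_B$, Player 1 evaluates the pair $1+\theta(g-1),\ 1+\theta g$. Under every acceptable evaluator, her best replies are those of the row player in $\Gamma$.

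We claim that every profile has a best-reply path to $\Omega=\{\omega\}\times\{0,1\}$. For $b=0$, this is Lemma 12(i). For $b=1$, there are three cases:

- At a cell outside $B$, Player 2's best reply is $b=0$.
- At $(i,i,s)$ with $1\le i\le m$, Player 1 has a best reply leading to $(i-1,i,s)$, which is outside $B$.
- The only other cell of $B$ is $\omega$.

No best reply leaves $\Omega$. This follows from Lemma 12(iii), since a change of cell alters $b\sigma$ by at most 2. Hence $\mathrm{SS}(G_f)\subseteq\mathrm{ABR}(G_f)\subseteq\Omega$.

*The loss.* The stochastically stable states of $G$ have welfare 1, so
$$Q^-_{\rm SS}(G,f)\le1-\theta(D-1)=\max\Big\{1-\epsilon(D-1),\ \frac5{D+4}\Big\}.$$
By (4), the first term is at most $1-c\,\epsilon k^{\alpha_{n-1}}$. The second is at most $5/(c\sqrt k)$. For a sufficiently large absolute constant $k_0$, this is at most $\frac12k^{-1/4}\le\frac12k^{-2^{1-n}}$. ∎
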